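\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Rad}{\mathcal{R}^{\mathrm{ad}}_T}
\newcommand{\Rob}{\mathcal{R}^{\mathrm{ob}}_T}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\an}{\mathrm{an}}
\newcommand{\eps}{\epsilon}

\title{Optimal Regret for Contextual Non-Convex Bandits\\ with Two-Point Feedback}
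\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For contextual bandits with Lipschitz losses and two-point feedback, Eldowa and Gaillard bounded the expected regret against oblivious environments by $\sqrt T$, $\sqrt T(\ln T)^{3/2}$ or $T^{1-1/(d+p)}$, according to whether $d+p$ is below, at or above $2$. Here $d$ is the covering dimension of a doubling action space and $p$ is the entropy exponent of the policy class. We obtain these rates with high probability, against adaptive environments, and without the doubling assumption. We then prove that all three are optimal up to constants, in the worst case over action spaces and policy classes, for all $d,p>0$. They remain optimal against oblivious environments, except possibly for a factor $\sqrt{\ln T}$ when $d+p=2$. Finally, we replace metric entropy by a sequential dimension. This gives polynomially smaller regret bounds for some classes. It also determines, up to logarithmic factors, the adaptive minimax regret of every convex class of $[0,1]^d$-valued policies that contains the constants.
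\end{abstract}

\section{Introduction}

A learner who plays two nearby actions under the same Lipschitz loss observes a small difference, and can therefore estimate the fine structure of the loss with little variance. \citet{EG26} used this fact to compete with nonparametric policy classes in adversarial contextual bandits, at rates that are polynomially better than those known for one-point feedback. Their work contains no lower bound. Their rates also require an oblivious environment, a doubling action space, and a policy class that is totally bounded in the supremum metric.

\paragraph{Setting.}
Let $(\cA,\rho)$ be a totally bounded metric space of actions, scaled to have diameter at most $1$. Let $\Pi$ be a nonempty class of policies from a context set $\cX$ to $\cA$. In round $t$ the environment picks $x_t\in\cX$ and a $1$-Lipschitz loss $\ell_t\colon\cA\to\mathbb R$. The learner sees $x_t$, plays $A_{t,1},A_{t,2}\in\cA$, and is told only $Y_t=\ell_t(A_{t,1})-\ell_t(A_{t,2})$. The regret is the random variable
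\[
R_T=\sum_{t=1}^T\frac{\ell_t(A_{t,1})+\ell_t(A_{t,2})}{2}-\inf_{\pi\in\Pi}\sum_{t=1}^T\ell_t(\pi(x_t)).
\]
An \emph{oblivious} environment fixes all pairs $(x_t,\ell_t)$ in advance. An \emph{adaptive} one may let $(x_t,\ell_t)$ depend on the actions played before round $t$. Both may randomize. We write $\Rob\le\Rad$ for the corresponding minimax values of $\E R_T$.

\medskip
We ask for the true order of these values. The answer involves the rate
\[
\Phi_s(T)=\begin{cases}\sqrt T&\text{if }s<2,\\ \sqrt T(\ln T)^{3/2}&\text{if }s=2,\\ T^{1-1/s}&\text{if }s>2.\end{cases}
\]
\citet{EG26} proved $\Rob=O(\Phi_{d+p}(T))$ when $\cA$ has covering numbers $O(\eps^{-d})$ and $\Pi$ has metric entropy $O(\eps^{-p})$. Their constant is exponential in the doubling dimension of $\cA$.

\paragraph{Contributions.} Table~\ref{tab:rates} summarizes the results.
\begin{itemize}[leftmargin=*]
\item \emph{A stronger generic bound (Section~\ref{sec:generic}).}
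The generic theorem of \citet{EG26} charges each level of a policy tree for the number of parent--child \emph{pairs} of actions. Theorem~\ref{thm:generic} charges only the rank of the graph formed by these pairs, which is less than its number of vertices. It holds with high probability against adaptive environments, and the nodes of the tree may depend on past contexts.

\item \emph{Optimal concrete rates (Section~\ref{sec:concrete}).}
Corollary~\ref{cor:concrete} gives $\Rad=O(\Phi_{d+p}(T))$ without any doubling assumption. Theorem~\ref{thm:lower} matches this up to constants for all $d,p>0$, including the factor $(\ln T)^{3/2}$. For $d+p\ne2$ the hard environment is oblivious. For $d+p=2$ our oblivious lower bound is $\sqrt T\ln T$, so a gap of $\sqrt{\ln T}$ remains in that case.

\item \emph{The minimax regret of convex classes (Section~\ref{sec:convex}).}
Metric entropy can be replaced by a sequential dimension $\dim_\eps(\Pi)$. Theorem~\ref{thm:convex} shows that this dimension determines $\Rad$, up to logarithmic factors, for each convex class of $[0,1]^d$-valued policies containing the constants. For affine policies on an ellipsoid with entropy exponent $p>2$, the regret bound falls from $T^{p/(p+1)}$ to $\tilde O(T^{2/3})$.
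\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Instances & Environment & Result & Reference\\
\midrule
All with exponents $(d,p)$, $\cA$ doubling & oblivious & $O(\Phi_{d+p}(T))$ & \citet{EG26}\\
All with exponents $(d,p)$ & adaptive & $O(\Phi_{d+p}(T))$ & Corollary~\ref{cor:concrete}\\
\midrule
Worst case, $d,p>0$ & adaptive & $\Omega(\Phi_{d+p}(T))$ & Theorem~\ref{thm:lower}\\
Worst case, $d,p>0$, $d+p\neq2$ & oblivious & $\Omega(\Phi_{d+p}(T))$ & Theorem~\ref{thm:lower}\\
Worst case, $d,p>0$, $d+p=2$ & oblivious & $\Omega(\sqrt T\ln T)$ & Theorem~\ref{thm:lower}\\
\midrule
Each convex class with the constants & adaptive & $\tilde\Theta(S_T(\Pi))$ & Theorem~\ref{thm:convex}\\
\bottomrule
\end{tabular}
\caption{Minimax regret with two-point feedback. In the last row $\cA=[0,1]^d$, and $S_T(\Pi)$ is defined in \eqref{eq:S}.}
\label{tab:rates}
\end{table}

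\paragraph{Relation to previous work.}
\begin{itemize}[leftmargin=*]
\item \emph{Two-point feedback and hierarchical coverings.}
Multi-point feedback was studied for convex losses by \citet{ADX10}, and for Lipschitz losses without contexts by \citet{ERCMG26}. Chaining under partial feedback was developed by \citet{CGGG17}. We take our sampling scheme and telescoping decomposition from \citet{EG26}, and the nested entropy regularizer from \citet{MMRZ22}. What we change is the loss estimator. It uses least squares with an optimistic bonus, in the tradition of \citet{ACFS02} and \citet{BDHKRT08}. Its variance is governed by effective resistances, as in estimation from pairwise comparisons \citep{HOS19}.

\item \emph{Sequential complexities.}
Under full information, the regret is governed by sequential complexities rather than by metric entropy \citep{RST15}. Our dimension is the gapped sequential dimension of \citet{JPR25}, stated for values in a metric space. We turn it into a finite set of experts by the construction of \citet{BPS09} and \citet{RST15}.

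\item \emph{Lower bounds.}
Full-information lower bounds \citep{HM07,RST15} apply here, but they give only $\sqrt T\vee T^{1-1/p}$. Hiding one good expert among random advice is the idea behind the tight bounds for bandits with expert advice of \citet{Ito24} and \citet{CIM25}. The former restricts the learner, and the latter uses an adaptive adversary. We need to hide a signal at many scales at once, from an unrestricted learner. To do so we use a sequential form of soft covering \citep{Wyn75}. Masking small losses by continuous noise appears in \citet{GL16}. Withdrawing a signal once it has been sampled too often appears, for instance, in \citet{BCC26}.
\end{itemize}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$ and $a_{1:l}=(a_1,\dots,a_l)$. The pseudoinverse of a matrix $Q$ is $Q^+$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide factors independent of $T$ and $\eps$, while $\tilde O$ and $\tilde\Theta$ also hide powers of $\ln T$. The cube $[0,1]^d$ carries the supremum norm, and $T\ge2$ throughout.

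\section{A Stronger Generic Result}\label{sec:generic}

\subsection{Hierarchical trees of experts}

An \emph{expert} $f$ maps the contexts $x_{1:t}$ seen so far to an action, which we denote by $f(t)$. Consider a finite rooted tree of experts with levels $\cF_0=\{f_0\},\cF_1,\dots,\cF_L$ and all leaves at level $L$. We write $\pa(f)$ for the parent of $f$ and $\an_l(f)$ for its ancestor at level $l$. By moving the root down if necessary, we may assume $|\cF_1|\ge2$.

\begin{assumption}\label{ass:tree}
There are $\alpha\ge0$ and $r_1,\dots,r_L>0$ such that, for every sequence $x_{1:T}$:
\begin{enumerate}[nosep]
\item each $\pi\in\Pi$ has a leaf $f$ with $\rho(f(t),\pi(x_t))\le\alpha$ for all $t$;
\item $\rho(f(t),\pa(f)(t))\le r_l$ for all $t$, all $l\in[L]$ and all $f\in\cF_l$.
\end{enumerate}
\end{assumption}

The leaf in the first item may depend on $x_{1:T}$. We put $D_l=2\sum_{j=l}^Lr_j$.

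For each round $t$ and level $l$, define a bipartite graph $G_{t,l}$. Its two sides are disjoint copies of the sets of actions recommended at levels $l-1$ and $l$. Its edges are the distinct pairs
\[
e_t(f)=\big(\pa(f)(t),\,f(t)\big),\qquad f\in\cF_l .
\]
The \emph{rank} of a graph is its number of vertices minus its number of connected components. It is at most the number of edges. Let $N_l\ge1$ bound the rank of $G_{t,l}$ for all rounds and all context sequences.

\subsection{The algorithm and its regret}

For a distribution $q$ on the leaves, let $q[f]$ be the mass of the subtree rooted at $f$. Given learning rates $\eta_l>0$, the regularizer is
\[
\psi(q)=\sum_{l=1}^L\frac1{\eta_l}\sum_{f\in\cF_l}q[f]\ln q[f].
\]
In round $t$ the algorithm holds a distribution $q_t$ with full support. For a random leaf $F\sim q_t$, put $B_l=\an_l(F)(t)$. Each edge $e=(a,b)$ of $G_{t,l}$ receives the weight $P_{t,l}(e)=\Pb(B_{l-1}=a,\,B_l=b)$. Let $z_e$ be its incidence vector, equal to $+1$ at $b$, to $-1$ at $a$, and to $0$ elsewhere. The Laplacian of the graph and the effective resistance of $e$ are
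\[
Q_{t,l}=\sum_eP_{t,l}(e)\,z_ez_e^\top,\qquad \omega_{t,l}(e)=z_e^\top Q_{t,l}^+z_e .
\]

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Algorithm 1: Expert-Tree FTRL with Resistance Estimates}\\
\textbf{Input:} the tree, learning rates $(\eta_l)$, and a distribution $\delta$ on $[L]$ with full support.\\
For $t=1,\dots,T$:
\begin{enumerate}[nosep,leftmargin=*]
\item Set $q_t=\arg\min_q\,\langle q,\sum_{s<t}\hat y_s\rangle+\psi(q)$ and observe $x_t$.
\item Draw a level $l_t\sim\delta$, then an edge $E_t=(a,b)\sim P_{t,l_t}$.
\item Draw $A_{t,1}$ from the law of $B_L$ given $B_{l_t}=b$. Draw $A_{t,2}$ from the law of $B_L$ given $B_{l_t-1}=a$. Play them and observe $Y_t$.
\item For each level $l$ and each edge $e$ of $G_{t,l}$, set
\[
\tilde g_{t,l}(e)=\frac{\ind{l_t=l}}{\delta_l}\,z_e^\top Q_{t,l}^+z_{E_t}\,Y_t,\qquad
s_{t,l}(e)=\frac{\eta_lD_l\,\omega_{t,l}(e)}{\delta_l},
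\]
\[
\hat g_{t,l}(e)=\ind{s_{t,l}(e)\le1}\,\Big(\tilde g_{t,l}(e)+D_l\big(1-s_{t,l}(e)\big)\Big).
\]
\item For each leaf $f$, set $\hat y_t(f)=\sum_l\hat g_{t,l}\big(e_t(\an_l(f))\big)$.
\end{enumerate}
\end{minipage}}
\end{center}

The mean observation on an edge is a difference of two values attached to its endpoints. Least squares uses this structure to share one observation among many edges. Edges of large resistance receive the lowest possible loss, which removes the need for forced exploration.

\begin{theorem}\label{thm:generic}
Suppose that Assumption~\ref{ass:tree} holds. Fix $u\ge0$ and put $H_l=\ln|\cF_l|+u$ and
\[
\Gamma=\Big(\sum_{l=1}^L\big(D_l^2N_lH_l\big)^{1/3}\Big)^{3/2},\qquad
\delta_l\propto\big(D_l^2N_lH_l\big)^{1/3},\qquad
\eta_l=\frac1{2D_l}\sqrt{\frac{\delta_lH_l}{N_lT}} .
\]
Against every adaptive environment, Algorithm~1 satisfies $\E R_T\le13\,\Gamma\sqrt T+\alpha T$. Moreover, with probability at least $1-2e^{-u}$,
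\[
R_T\le14\,\Gamma\sqrt T+\alpha T .
\]
\end{theorem}

The proof is in Appendix~\ref{app:generic}. The policy trees of \citet{EG26} satisfy Assumption~\ref{ass:tree} with $r_l=2c\,2^{-l}$ for their parent constant $c$, so that $D_l\le8c\,2^{-l}$. Their pair count $|\cA_{l-1\to l}|$ bounds the number of edges of $G_{t,l}$, and hence its rank. Taking $u=0$ therefore recovers their generic theorem, with the numerical constant $104$ in place of $32$. The number of edges can be quadratic in the rank. Like their generic algorithm, Algorithm~1 is not computationally efficient in general.

\section{Optimal Concrete Rates}\label{sec:concrete}

\subsection{Complexity measures}

Let $\cN(\eps)$ be the smallest number of closed balls of radius $\eps$ that cover $\cA$. Let $\cH(\eps)$ be the logarithm of the same number for $\Pi$, under the metric $\sup_x\rho(\pi(x),\pi'(x))$.

\begin{definition}[Gapped sequential dimension]
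Consider a complete binary tree whose internal nodes are labelled by contexts and whose edges are labelled by actions. It is \emph{$\eps$-shattered} by $\Pi$ if two conditions hold:
\begin{itemize}[nosep]
\item the two edges leaving any node have labels at distance more than $4\eps$;
\item each root-to-leaf path has a \emph{realizer} $\pi\in\Pi$, meaning that $\rho(\pi(x),a)\le\eps$ whenever the path leaves a node labelled $x$ by an edge labelled $a$.
\end{itemize}
We write $\dim_\eps(\Pi)$ for the supremum of the depths of such trees, and set $\dim_\eps(\emptyset)=-1$.
\end{definition}

Realizers of distinct paths are more than $2\eps$ apart in the supremum metric. Hence $\dim_\eps(\Pi)\le\cH(\eps)/\ln2$.

\subsection{Upper bounds without doubling}

\begin{corollary}\label{cor:concrete}
Put $\eps_l=2^{-l}$, and let $(\cE_l)$ be either of the two sequences
\[
\cE_l=\cH(\eps_l)\qquad\text{or}\qquad\cE_l=\sum_{j=1}^l\dim_{\eps_j}(\Pi)\,\ln\big(1+T\cN(\eps_j)\big).
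\]
For all $L\ge1$ and $u\ge1$ there is a tree on which Algorithm~1 satisfies
\begin{equation}\label{eq:concrete}
R_T\le C\sqrt T\,\Big(\sum_{l=1}^L\big(\eps_l^2\,\cN(\eps_l)\,(\cE_l+u)\big)^{1/3}\Big)^{3/2}+5\eps_LT
\end{equation}
against every adaptive environment, in expectation and with probability at least $1-2e^{-u}$. Here $C$ is a universal constant.

In particular, if $\cN(\eps)\le C_1\eps^{-d}$ and $\cH(\eps)\le C_2\eps^{-p}$ for all $\eps\le1$, then
\[
\Rad\lesssim\Phi_{d+p}(T),
\]
with a constant depending only on $C_1,C_2,d,p$. If $p>0$ and the entropy condition is weakened to $\dim_\eps(\Pi)\le C_2\eps^{-p}$, the same holds with an extra factor $\sqrt{\ln T}$.
\end{corollary}

The proof is in Appendix~\ref{app:upper}. The doubling dimension can be infinite when the covering dimension is finite. For example, the set $\{\frac12i^{-1/d}\mathbf e_i:i\ge1\}\subset\ell_2$ has $\cN(\eps)\lesssim\eps^{-d}$ and is not doubling.

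\subsection{Matching lower bounds}

\begin{theorem}\label{thm:lower}
For all $d,p>0$ there are a doubling action space with $\cN(\eps)\le2\eps^{-d}$ and a policy class with $\cH(\eps)\lesssim\eps^{-p}$, for $\eps\le1$, such that for all sufficiently large $T$,
\[
\Rad\gtrsim\Phi_{d+p}(T)\qquad\text{and}\qquad
\Rob\gtrsim\begin{cases}\Phi_{d+p}(T)&\text{if }d+p\ne2,\\ \sqrt T\ln T&\text{if }d+p=2.\end{cases}
\]
If $d$ is an integer and $d+p>2$, one can take $\cA=[0,1]^d$.
\end{theorem}

The class does not depend on $T$. One consequence is that the shape of Theorem~\ref{thm:generic} is necessary: $\Gamma$ cannot be replaced by the Dudley-type sum $\sum_lD_l\sqrt{N_lH_l}$, since this would give $\Rad\lesssim\sqrt T\ln T$ when $d+p=2$.

The proof, in Appendix~\ref{app:lower}, rests on three ideas. First, actions are binary sequences, and the $l$-th bit of the best policy is drawn from a random code. Until the learner has gathered information comparable to the entropy of that code, the bit looks fresh in every round. Second, the signal about bit $l$ is present only where the first $l-1$ bits are correct, so only a fraction of order $2^{-l}$ of the rounds is informative about it. Third, coarse noise masks fine signals, so a pair of actions is informative mainly about the level where they first differ. The levels must therefore share the $T$ rounds, and the adaptive environment switches off any level that receives too large a share.

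\section{The Minimax Regret of Convex Policy Classes}\label{sec:convex}

Theorem~\ref{thm:lower} concerns the hardest class with given exponents. For convex classes, the sequential form of Corollary~\ref{cor:concrete} is nearly optimal class by class. Let $\cA=[0,1]^d$ and define
\begin{equation}\label{eq:S}
S_T(\Pi)=\sup_{0<\eps\le1}\ \eps\,\min\Big\{T,\sqrt{T\,\eps^{-d}\dim_\eps(\Pi)}\Big\}.
\end{equation}

\begin{theorem}\label{thm:convex}
There are constants $c_d,C_d>0$, depending only on $d$, such that every convex class $\Pi$ of $[0,1]^d$-valued policies that contains all constant policies satisfies
\[
c_d\,S_T(\Pi)\le\Rad\le C_d\,S_T(\Pi)\,(\ln T)^{5/2}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:convex}. No regularity of $\eps\mapsto\dim_\eps(\Pi)$ is assumed. The lower bound uses adaptivity, and we do not claim it for oblivious environments.

\paragraph{H\"older-smooth policies.}
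Let $\cX=[0,1]^k$. Let $\Pi$ consist of the policies whose coordinates have $\beta$-H\"older seminorm at most $1$ and derivatives of orders $1,\dots,\lceil\beta\rceil-1$ bounded by $1$. Then $\cH(\eps)\lesssim\eps^{-k/\beta}$ \citep{KT59}. Adding disjoint smooth bumps of height $\pm3\eps$ and width of order $\eps^{1/\beta}$ to the constant $\frac12$ shows that $\dim_\eps(\Pi)\gtrsim\eps^{-k/\beta}$ for small $\eps$. Corollary~\ref{cor:concrete} and the lower bound of Theorem~\ref{thm:convex} give
\[
\Rad\asymp\Phi_{d+k/\beta}(T)\qquad\text{whenever }d+k/\beta\ne2 .
\]

\paragraph{Affine policies.}
Let $d=1$, let $\cX$ be a subset of the unit ball of $\ell_2$, and let
\[
\Pi=\big\{x\mapsto c+\langle w,x\rangle:\ \|w\|\le\min\{c,1-c\}\big\}.
\]
Take an $\eps$-shattered tree of depth $n$ and follow a uniformly random path. Let $x_i$ be its $i$-th context, let $m_i$ be the midpoint of the two labels there, and let $\sigma_i=\pm1$ indicate whether the larger label is taken. The realizer satisfies $\sigma_i(\pi(x_i)-m_i)>\eps$, and $\E\sigma_im_i=0$. Hence
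\[
n\eps\le\E\Big|\sum_i\sigma_i\Big|+\frac12\,\E\Big\|\sum_i\sigma_ix_i\Big\|\le\frac32\sqrt n .
\]
Thus $\dim_\eps(\Pi)\le3\eps^{-2}$ and $\Rad=\tilde O(T^{2/3})$.

If $\cX$ is the ellipsoid with semi-axes $i^{-1/p}$, then $\cH(\eps)\asymp\eps^{-p}$ \citep[Chapter~5]{Wai19}. For $p>2$ the bound of \citet{EG26} is $T^{p/(p+1)}$, which is polynomially larger. If $\cX$ is the whole ball, $\cH(\eps)$ is infinite for small $\eps$ and their bound is vacuous. In that case orthonormal contexts give $\dim_\eps(\Pi)\gtrsim\eps^{-2}$ for small $\eps$, so $\Rad=\tilde\Theta(T^{2/3})$.

\section*{AI Disclosure}
This paper, including its proofs, was written by an AI system.

\appendix

\section{Analysis of Algorithm 1}\label{app:generic}

Let $\E_t$ denote expectation given the first $t-1$ rounds and the pair $(x_t,\ell_t)$. We drop the indices $t$ and $l$ when they are fixed. The first statement below is Foster's theorem \citep{Fos49}.

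\begin{lemma}\label{lem:resistance}
We have $\sum_eP(e)\omega(e)\le N_l$. For all edges $e$ and $e''$,
\[
\sum_{e'}P(e')\,(z_e^\top Q^+z_{e'})^2=\omega(e)\qquad\text{and}\qquad|z_e^\top Q^+z_{e''}|\le\omega(e).
\]
\end{lemma}
\begin{proof}
All weights are positive, so the range of $Q$ is the span of the incidence vectors. Its dimension is the rank of the graph. Hence $\sum_eP(e)\omega(e)=\operatorname{tr}(Q^+Q)\le N_l$. The identity follows from $Q^+QQ^+=Q^+$.

For $e=(a,b)$, the vector $\phi=Q^+z_e$ solves $Q\phi=z_e$. At every vertex other than $b$, the value of $\phi$ is therefore at most the weighted average of its neighbours' values. At every vertex other than $a$, it is at least that average. So $\phi$ is constant on each component not containing $e$. On the component of $e$ it is largest at $b$ and smallest at $a$. Thus $|\phi^\top z_{e''}|\le\phi(b)-\phi(a)=\omega(e)$.
\end{proof}

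Put $\bar\ell_t=\E_t\ell_t(B_L)$ and $\mu_{t,l}(b)=\E_t[\ell_t(B_L)\mid B_l=b]$. For an edge $e=(a,b)$ of $G_{t,l}$, put
\[
g_{t,l}(e)=\mu_{t,l}(b)-\mu_{t,l-1}(a)+D_l .
\]

\begin{lemma}\label{lem:telescope}
We have $\E_t\ell_t(A_{t,1})=\E_t\ell_t(A_{t,2})=\bar\ell_t$, and every leaf $f$ satisfies
\begin{equation}\label{eq:telescope}
\bar\ell_t-\ell_t(f(t))=\sum_{l=1}^L\Big(D_l-g_{t,l}\big(e_t(\an_l(f))\big)\Big).
\end{equation}
At each level, $0\le g(e)\le2D$ and $\sum_eP(e)g(e)=D$. Moreover,
\[
\E_t\tilde g(e)=g(e)-D,\qquad\E_t\tilde g(e)^2\le D^2\omega(e)/\delta,\qquad\eta|\tilde g(e)|\le s(e).
\]
\end{lemma}
\begin{proof}
Given $l_t$, each action is drawn from a conditional law of $B_L$, and the conditioning variable has its correct marginal. So both actions have the law of $B_L$. The sum in \eqref{eq:telescope} telescopes, with $\mu_{t,0}=\bar\ell_t$ and $\mu_{t,L}(b)=\ell_t(b)$. The tower rule gives $\sum_eP(e)g(e)=D$.

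Suppose $l_t=l$ and $E_t=(a,b)$. By Assumption~\ref{ass:tree}, both played actions are within $\sum_{j\ge l}r_j$ of $a$, so $|Y_t|\le D$. The conditional mean of $Y_t$ is $g(E_t)-D=z_{E_t}^\top\mu$, where the vector $\mu$ collects $\mu_{t,l-1}$ and $\mu_{t,l}$. This proves $0\le g\le2D$. Since $z_e$ lies in the range of $Q$, it also gives $\E_t\tilde g(e)=z_e^\top Q^+Q\mu=z_e^\top\mu$. The last two bounds follow from $|Y_t|\le D$ and Lemma~\ref{lem:resistance}.
\end{proof}

Define $\kappa_l=N_l/\delta_l\ge1$ and
\[
W_{t,l}=\sum_eP_{t,l}(e)\Big(\exp\big(-\eta_l\hat g_{t,l}(e)\big)-1\Big).
\]

\begin{lemma}\label{lem:mgf}
At each level and for every edge $e$,
\[
\E_t\exp\big(\eta(\hat g(e)-g(e))\big)\le1\qquad\text{and}\qquad\E_t\exp\Big(\tfrac12\big(W+\eta D-14\eta^2D^2\kappa\big)\Big)\le1 .
\]
\end{lemma}
\begin{proof}
We use $\exp(x)\le1+x+x^2$ for $x\le1$. If $s(e)>1$, then $\hat g(e)=0\le g(e)$ and the first claim is clear. Otherwise $|\eta\tilde g(e)|\le1$, and Lemma~\ref{lem:telescope} gives
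\[
\E_t\exp(\eta\tilde g(e))\le\exp\big(\eta(g(e)-D)+\eta Ds(e)\big).
\]
Rearranging gives the first claim.

In both cases $\eta\hat g(e)\ge-1$ and $g(e)-\E_t\hat g(e)\le2Ds(e)$. Lemma~\ref{lem:resistance} gives $\sum_eP(e)s(e)\le\eta D\kappa$. Hence
\[
\sum_eP(e)\,\E_t\hat g(e)\ge D-2\eta D^2\kappa,\qquad\sum_eP(e)\,\E_t\hat g(e)^2\le2D^2\kappa+2D^2\le4D^2\kappa .
\]
It follows that $\E_tW\le-\eta D+6\eta^2D^2\kappa$. Since $|\exp(-x)-1|\le2|x|$ for $x\ge-1$, Jensen's inequality gives $\E_tW^2\le16\eta^2D^2\kappa$. Finally $W\le2$, so
\[
\E_t\exp(W/2)\le1+\tfrac12\E_tW+\tfrac14\E_tW^2\le\exp\big(-\eta D/2+7\eta^2D^2\kappa\big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:ftrl}
Every leaf $f$ satisfies $-\sum_t\hat y_t(f)\le\sum_l\eta_l^{-1}\big(\ln|\cF_l|+\sum_tW_{t,l}\big)$.
\end{lemma}
\begin{proof}
Let $\Psi_t=\min_q\{\langle q,\sum_{s\le t}\hat y_s\rangle+\psi(q)\}$. The minimizer $q_t$ of the problem defining $\Psi_{t-1}$ has full support, because $y\ln y$ has derivative $-\infty$ at $0$. By first-order optimality, the objective of that problem at $q$ equals $\Psi_{t-1}$ plus the Bregman divergence of $\psi$ between $q$ and $q_t$. Therefore
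\[
\Psi_t-\Psi_{t-1}=\min_q\sum_l\sum_{f\in\cF_l}\Big(q[f]\,\hat g_{t,l}(e_t(f))+\frac1{\eta_l}\Big(q[f]\ln\frac{q[f]}{q_t[f]}-q[f]+q_t[f]\Big)\Big).
\]
Minimizing each summand separately over $q[f]\ge0$ gives the value $\eta_l^{-1}q_t[f]\big(1-\exp(-\eta_l\hat g_{t,l}(e_t(f)))\big)$. Hence $\Psi_t-\Psi_{t-1}\ge-\sum_lW_{t,l}/\eta_l$. Sum over $t$, and use $\Psi_0\ge-\sum_l\eta_l^{-1}\ln|\cF_l|$ and $\Psi_T\le\sum_t\hat y_t(f)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Define
\[
X_l=\ln\Big(\frac1{|\cF_l|}\sum_{f\in\cF_l}\exp\Big(\eta_l\sum_t(\hat g_{t,l}-g_{t,l})(e_t(f))\Big)\Big),\qquad
X_l'=\frac12\sum_t\big(W_{t,l}+\eta_lD_l-14\eta_l^2D_l^2\kappa_l\big).
\]
Lemma~\ref{lem:mgf} gives $\E\exp(X_l)\le1$ and $\E\exp(X'_l)\le1$. In \eqref{eq:telescope}, write $D-g=(\hat g-g)+(D-\hat g)$ and sum over $t$. The first part is at most $\sum_l(\ln|\cF_l|+X_l)/\eta_l$, and Lemma~\ref{lem:ftrl} bounds the second. So, simultaneously for all leaves $f$,
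\[
\sum_t\big(\bar\ell_t-\ell_t(f(t))\big)\le\sum_l\Big(\frac{2\ln|\cF_l|+X_l+2X_l'}{\eta_l}+14\eta_lD_l^2\kappa_lT\Big).
\]
Write $\sum_l(X_l+2X_l')/\eta_l=X\sum_l3/\eta_l$. Then $X$ is a fixed convex combination of the variables $X_l$ and $X'_l$, so $\E\exp(X)\le1$. Thus $\E X\le0$ and $\Pb(X>u)\le e^{-u}$. Both in expectation and on the event $X\le u$, the right-hand side above is at most
\[
\sum_l\Big(\frac{3H_l}{\eta_l}+14\eta_lD_l^2\kappa_lT\Big)=13\sum_lD_l\sqrt{N_lH_lT/\delta_l}=13\,\Gamma\sqrt T .
\]
Passing from the best leaf to $\Pi$ costs at most $\alpha T$. This proves the bound in expectation.

The learner's loss in round $t$ has conditional mean $\bar\ell_t$ and lies within $D_1/2$ of $\ell_t(f_0(t))$. By the Hoeffding--Azuma inequality, with probability at least $1-e^{-u}$ its sum exceeds $\sum_t\bar\ell_t$ by at most $D_1\sqrt{Tu/2}\le\Gamma\sqrt T$. A union bound finishes the proof.
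\end{proof}

\section{Proofs of Section~\ref{sec:concrete}}

\subsection{The upper bound}\label{app:upper}

The following lemma is the argument of \citet{BPS09} and \citet{RST15}, written for a metric space.

\begin{lemma}\label{lem:experts}
Let $S$ be an $\eps$-cover of $\cA$, and suppose that $n=\dim_\eps(\Pi)$ is finite. There is a set of at most $(1+T|S|)^n$ experts with values in $S$ such that, for all $\pi\in\Pi$ and all $x_{1:T}$, one of them is within $5\eps$ of $\pi(x_t)$ in every round.
\end{lemma}
\begin{proof}
An expert is specified by at most $n$ corrections $(t,a)\in[T]\times S$ at distinct times. It maintains a set $V\subseteq\Pi$, initially $\Pi$. In round $t$ it forms $V_a=\{\pi'\in V:\rho(\pi'(x_t),a)\le\eps\}$ for each $a\in S$, and picks a maximizer $\hat a$ of $\dim_\eps(V_a)$. It recommends $\hat a$ unless it has a correction $(t,a)$. In that case it recommends $a$ and replaces $V$ by $V_a$.

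Given $\pi$ and $x_{1:T}$, let $a_t\in S$ be nearest to $\pi(x_t)$. Make the correction $(t,a_t)$ exactly when $\rho(a_t,\hat a)>4\eps$. Then $\pi$ stays in $V$, and every recommendation is within $5\eps$ of $\pi(x_t)$.

Each correction lowers $\dim_\eps(V)$. Otherwise $V_{a_t}$ and $V_{\hat a}$ would both shatter trees of depth $\dim_\eps(V)$, and joining these under a root labelled $x_t$ would give a deeper tree shattered by $V$. So at most $n$ corrections are made.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:concrete}]
We may assume that $\cE_L$ is finite. Let $\cA_l$ be an $\eps_l$-cover of $\cA$ of size $\cN(\eps_l)$, and let the root recommend a fixed action. In both constructions below, level $l$ takes values in $\cA_l$. Hence we can take $N_l=2\cN(\eps_l)$.

For the first choice of $\cE_l$, obtain $\cF_l$ by rounding the values of a smallest $\eps_l$-cover of $\Pi$ to $\cA_l$. This is a $2\eps_l$-cover, and each of its members is within $2\eps_l$ of some policy. So each member has a parent in $\cF_{l-1}$ within distance $6\eps_l$. Delete the nodes with no descendant at level $L$. Assumption~\ref{ass:tree} holds with $r_l=6\eps_l$ and $\alpha=2\eps_L$.

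For the second choice, let $\mathcal G_l$ be the set of experts that Lemma~\ref{lem:experts} gives for $\cA_l$. Index the nodes of level $l$ by $\mathcal G_1\times\dots\times\mathcal G_l$, and obtain the parent by dropping the last entry. A node follows its last entry whenever that recommendation is within $15\eps_l$ of the parent's recommendation. Otherwise it recommends the point of $\cA_l$ nearest to the parent's recommendation. Given $\pi$ and $x_{1:T}$, choose at each level the expert provided by the lemma. Consecutive ones differ by at most $5\eps_l+5\eps_{l-1}=15\eps_l$, so they are always followed. Assumption~\ref{ass:tree} holds with $r_l=15\eps_l$ and $\alpha=5\eps_L$.

In both cases $\ln|\cF_l|\le\cE_l$ and $D_l\le60\eps_l$, so Theorem~\ref{thm:generic} gives \eqref{eq:concrete}. Under the polynomial bounds on $\cN$ and $\cH$, the $l$-th summand is $O(2^{l(d+p-2)/3})$. Taking $u=1$ and $L=\lceil\log_2T/((d+p)\vee2)\rceil$ gives the rate $\Phi_{d+p}(T)$. Under the bound on $\dim_\eps(\Pi)$, the same $L$ gives $\cE_l\lesssim2^{lp}\ln T$ for $l\le L$, which proves the last claim.
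\end{proof}

\subsection{The lower bound}\label{app:lower}

\paragraph{Actions and policies.}
Put $\lambda=2^{-1/d}$ and $\cA=\{\pm1\}^{\mathbb N}$. Let $J(a,b)$ be the first index at which $a$ and $b$ differ, with $J(a,a)=\infty$, and set $\rho(a,b)=\lambda^{J(a,b)-1}$. The sequences with a given prefix of length $l$ form a ball of radius $\lambda^l$. Hence $\cN(\eps)\le2\eps^{-d}$ for $\eps\le1$, and every ball is covered by $2^{\lceil d\rceil}$ balls of half its radius.

Put $h_l=\lambda^{-pl}$, $M_l=2\lceil\exp(h_l)\rceil$ and $\Theta=\prod_{l\ge1}[M_l]$. A context is a map $x$ that assigns a sign to every nonempty finite prefix $\theta_{1:l}$ of every element of $\Theta$. The class is $\Pi=\{\pi_\theta:\theta\in\Theta\}$, where
\[
\pi_\theta(x)=\big(x(\theta_{1:1}),\,x(\theta_{1:2}),\,\dots\big).
\]
Policies that share $\theta_{1:l}$ are within $\lambda^l$ of each other. So $\cH(\lambda^l)\le\sum_{j\le l}\ln M_j\lesssim\lambda^{-pl}$, which gives $\cH(\eps)\lesssim\eps^{-p}$.

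\paragraph{The environment.}
The parameters are a depth $L$, a set $I\subseteq[L]$ of active levels, and strengths $\gamma_l\ge0$ that vanish outside $I$. We require $\sum_l\gamma_l\le1/2$ and $h_l\ge2$ for $l\in I$. The environment does not depend on the learner's random seed, so we condition on the seed and treat the learner as deterministic.

Draw the coordinates of $\theta$ uniformly and independently. Draw the contexts i.i.d.\ and independently of $\theta$, as follows. For each prefix of length $l-1<L$, independently, give the sign $+1$ to a uniformly random half of its $M_l$ extensions, and $-1$ to the other half. Signs at levels beyond $L$ are fixed arbitrarily. Put $\sigma_t=\pi_\theta(x_t)$.

The loss is built from variables $Z_t(v)\in[-1,1]$, one for each sign word $v$ of length less than $L$:
\[
\ell_t(a)=\frac{1-\lambda}2\sum_{l=1}^L\lambda^{l-1}\,a_l\,Z_t(a_{1:l-1}).
\]
It is $1$-Lipschitz, because the terms with $l<J(a,b)$ cancel in $\ell_t(a)-\ell_t(b)$. Given $\theta$, $x_t$ and the past, the vector $Z_t$ has density
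\[
1-\sum_{l=1}^L\gamma_{t,l}\,\sigma_{t,l}\,Z_t(\sigma_{t,1:l-1})
\]
with respect to the uniform distribution. To define $\gamma_{t,l}$, put $J_t=J(A_{t,1},A_{t,2})$ and
\[
w_{t,l}=\ind{J_t\le l}\,\lambda^{l-J_t},\qquad
\chi_{t,l}=w_{t,l}\,\ind{\sigma_{t,1:l-1}\text{ is a prefix of }A_{t,1}\text{ or }A_{t,2}} .
\]
Note that $\sum_lw_{t,l}\le1/(1-\lambda)$. We set $\gamma_{t,l}=\gamma_l$ as long as $2\gamma_l^2\sum_{s<t}\chi_{s,l}\le h_l/4$. After that, level $l$ is \emph{switched off} and $\gamma_{t,l}=0$. For $l\in I$ this guarantees
\begin{equation}\label{eq:budget}
\sum_{t=1}^T2\gamma_{t,l}^2\,\chi_{t,l}\le h_l/4+1/2\le h_l/2 .
\end{equation}
A uniform variable on $[-1,1]$ has second moment $1/3$. So, with $c_0=(1-\lambda)/(6\lambda)$, the conditional mean of $\ell_t(a)$ is
\begin{equation}\label{eq:mean}
-c_0\sum_{l\in I}\lambda^l\,\gamma_{t,l}\,a_l\,\sigma_{t,l}\,\ind{a_{1:l-1}=\sigma_{t,1:l-1}} .
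\end{equation}

The first lemma shows that $\chi_{t,l}$ bounds what one round reveals about level $l$.

\begin{lemma}\label{lem:mask}
Suppose that $Z_t$ is uniform. Fix actions $a,b$ and a word $v$ of length $l-1<L$, and put $J=J(a,b)$ and $\bar Z=\E[Z_t(v)\mid\ell_t(a)-\ell_t(b)]$. If $J\le l$ and $v$ is a prefix of $a$ or $b$, then $\E\bar Z^2\le\lambda^{l-J}$. Otherwise $\bar Z=0$.
\end{lemma}
\begin{proof}
In the second case $Z_t(v)$ does not appear in $\ell_t(a)-\ell_t(b)$. In the first case the claim is trivial for $l=J$, so let $l>J$.

By Jensen's inequality, we may also condition on all coordinates of $Z_t$ other than $Z_t(v)$ and $U=Z_t(a_{1:J-1})$. Observing the difference then amounts to observing $Y'=U\pm\tau Z_t(v)$, with a fixed sign and $\tau=\lambda^{l-J}/2$. When $|Y'|\le1-\tau$, the conditional law of $Z_t(v)$ is uniform and has mean zero. The complementary event has probability $\tau$, and the conditional mean is always at most $1$ in absolute value.
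\end{proof}

The second lemma shows that the action $\sigma_t$ of the hidden policy stays unpredictable. Let $V_t=(x_{1:t},Y_{1:t-1})$. This variable determines the learner's actions up to and including round $t$. Let $\Pb_0$ be its law when all strengths are zero.

\begin{lemma}\label{lem:hybrid}
For each $t\le T$, the total variation distance between the law of $(V_t,\sigma_{t,1:L})$ and $\Pb_0\otimes\mathrm{Unif}\{\pm1\}^L$ is at most
\[
\zeta=\sqrt T\sum_{l\in I}\exp(-h_l/8).
\]
\end{lemma}
\begin{proof}
For $0\le l\le L$, let environment $l$ be obtained by setting $\gamma_j=0$ for all $j>l$. Let $\mathsf H_l$ be the law, in that environment, of $V_t$ together with $\sigma_{t,1:l}$ and $L-l$ fresh uniform signs. The two laws in the statement are $\mathsf H_L$ and $\mathsf H_0$. We bound the distance between $\mathsf H_l$ and $\mathsf H_{l-1}$.

Condition on $\theta_{1:l-1}$. Then $\sigma_{s,1:l-1}$, $\chi_{s,l}$ and $\gamma_{s,1},\dots,\gamma_{s,l}$ are functions of $V_s$. Let $\Qb$ be the law of the contexts and observations in environment $l-1$. Let $\Pb_i$ be their law in environment $l$ given $\theta_l=i$, and let $\bar\Pb$ be the average of the $\Pb_i$. Write $x_s^i=x_s(\theta_{1:l-1},i)$.

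If $l\notin I$, then $\Pb_i=\Qb$ for all $i$. So $\theta_l$ is uniform given $V_t$. Since the signs $x_t^i$ are balanced, $\sigma_{t,l}$ is uniform too, and $\mathsf H_l=\mathsf H_{l-1}$. From now on let $l\in I$.

\emph{Likelihood ratios.} Given $V_s$, let $\bar Z_{s,j}$ be the conditional mean of $Z_s(\sigma_{s,1:j-1})$ given $Y_s$, computed for uniform $Z_s$. Take the law of $Y_s$ for uniform $Z_s$ as the reference measure. Under $\Qb$, the density of $Y_s$ is
\[
k_s=1-\sum_{j<l}\gamma_{s,j}\,\sigma_{s,j}\,\bar Z_{s,j}\ge1/2 .
\]
Under $\Pb_i$ it is $k_s(1+x_s^i\phi_s)$, where $\phi_s=-\gamma_{s,l}\bar Z_{s,l}/k_s$. We have $\E_\Qb[\phi_s\mid V_s]=0$, and Lemma~\ref{lem:mask} gives
\[
v_s:=\E_\Qb[\phi_s^2\mid V_s]\le2\gamma_{s,l}^2\,\chi_{s,l}\le1 .
\]
Put $\Lambda_s^i=\prod_{s'<s}(1+x_{s'}^i\phi_{s'})$. The process $(\Lambda_s^i)^2\exp(-\sum_{s'<s}v_{s'})$ is a supermartingale under $\Qb$. So \eqref{eq:budget} gives $\E_\Qb(\Lambda_s^i)^2\le\exp(h_l/2)$.

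\emph{The posterior is spread out.} Let $\bar\Lambda_s$ be the average of the $\Lambda_s^i$. In environment $l$, the posterior of $\theta_l$ given $V_s$ is $\nu_s(i)=\Lambda_s^i/(M_l\bar\Lambda_s)$. The event $\bar\Lambda_s<\exp(-h_l/4)$ has $\bar\Pb$-probability at most $\exp(-h_l/4)$. Splitting on this event,
\[
\E_{\bar\Pb}\|\nu_s\|_2^2\le\exp(-h_l/4)+\frac{\exp(h_l/4)}{M_l^2}\sum_i\E_\Qb(\Lambda_s^i)^2\le2\exp(-h_l/4).
\]
Put $b_s=\sum_i\nu_s(i)x_s^i$. The vector $\nu_s$ depends only on the rounds before $s$, so it is independent of $x_s$. Also $\E[x_s^ix_s^{i'}]=-1/(M_l-1)<0$ for $i\ne i'$. Therefore
\[
\E_{\bar\Pb}\,b_s^2\le\E_{\bar\Pb}\|\nu_s\|_2^2\le2\exp(-h_l/4).
\]

\emph{Conclusion.} In environment $l$, given $V_s$, the observation $Y_s$ has likelihood ratio $1+b_s\phi_s$ with respect to $\Qb$, and the sign $\sigma_{s,l}$ has mean $b_s$. We apply the chain rule and bound each Kullback--Leibler divergence by the $\chi^2$-divergence. The divergence of the law of $(V_t,\sigma_{t,l})$ from $\Qb\otimes\mathrm{Unif}\{\pm1\}$ is then at most
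\[
\sum_{s<t}\E_{\bar\Pb}[b_s^2v_s]+\E_{\bar\Pb}\,b_t^2\le2T\exp(-h_l/4).
\]
By Pinsker's inequality and averaging over $\theta_{1:l-1}$, the distance between $\mathsf H_l$ and $\mathsf H_{l-1}$ is at most $\sqrt T\exp(-h_l/8)$. Summing over $l$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose first that $d+p<2$. Repeat a context on which two policies differ in their first bit, and use the losses $\ell_t(a)=\xi_ta_1/2$ with i.i.d.\ uniform signs $\xi_t$. Then $\E R_T=\frac12\E|\sum_t\xi_t|\gtrsim\sqrt T$.

\emph{Parameters.} For $d+p\ge2$, we choose $L$ and $I$ as follows.
\begin{itemize}[nosep]
\item If $d+p>2$, let $L$ be the largest integer with $\lambda^{-(d+p)L}\le T$, and let $I=\{L\}$.
\item If $d+p=2$, let $L$ be the largest integer with $\lambda^{-2L}\le\sqrt T$, and let $I=\{\lceil L/2\rceil,\dots,L\}$.
\end{itemize}
Let $m=|I|$ for the adaptive bound and $m=1$ for the oblivious bound. For $l\in I$, set
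\[
\gamma_l^2=\frac{c\,m\,2^lh_l}T=\frac{c\,m\,\lambda^{-(d+p)l}}T,\qquad c=\frac{1-\lambda}{256}.
\]
In both cases $\Delta=\lambda^l\gamma_l$ is the same for all $l\in I$. We have $\Delta\asymp T^{-1/(d+p)}$ in the first case, and $\Delta=\sqrt{cm/T}$ in the second.

The sum $\sum_l\gamma_l$ is at most $\sqrt c$ in the first case and at most $L^{3/2}T^{-1/4}$ in the second. Moreover $L\asymp\ln T$, and $\min_{l\in I}h_l$ grows polynomially in $T$. So for large $T$ the requirements on the environment hold, and also $\min I\ge3$ and $\zeta\le2^{-L}$.

\emph{Few levels are switched off.} Let $O_l$ be the event $2\gamma_l^2\sum_{t\le T}\chi_{t,l}>h_l/4$. The variable $\chi_{t,l}$ is a $[0,1]$-valued function of $(V_t,\sigma_{t,1:L})$, and $w_{t,l}$ is a function of $V_t$. Lemma~\ref{lem:hybrid} therefore gives $\E\chi_{t,l}\le4\cdot2^{-l}\,\E_{\Pb_0}w_{t,l}+\zeta$. By Markov's inequality,
\begin{equation}\label{eq:off}
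\sum_{l\in I}\Pb(O_l)\le\frac{8cm}T\sum_{t=1}^T\sum_{l\in I}\big(4\,\E_{\Pb_0}w_{t,l}+2^l\zeta\big)\le\frac{32cm}{1-\lambda}+16cm\le\frac m4 .
\end{equation}
The same lemma shows that, for $l\in I$ and $i\in\{1,2\}$,
\begin{equation}\label{eq:hit}
\Pb(\sigma_{t,1:l}\text{ is a prefix of }A_{t,i})\le2^{-l}+\zeta\le1/4 .
\end{equation}

\emph{The adaptive bound.} Here $m=|I|$. By \eqref{eq:mean} and \eqref{eq:off}, the expected loss of $\pi_\theta$ in each round is at most
\[
-c_0\Delta\sum_{l\in I}\big(1-\Pb(O_l)\big)\le-\tfrac34c_0\Delta|I| .
\]
By \eqref{eq:mean} and \eqref{eq:hit}, the learner's expected loss in each round is at least $-\frac14c_0\Delta|I|$. Hence
\begin{equation}\label{eq:final}
\E R_T\ge\tfrac12c_0\,\Delta\,|I|\,T .
\end{equation}
This has order $T^{1-1/(d+p)}$ if $d+p>2$, and order $\sqrt T(\ln T)^{3/2}$ if $d+p=2$.

\emph{The oblivious bound.} Here $m=1$. Consider the environment that never switches a level off. It is oblivious. It can be coupled with the environment above so that the two interactions agree until the first switch-off. By \eqref{eq:off}, a switch-off has probability at most $1/4$. So in the oblivious environment the probability in \eqref{eq:hit} is at most $1/2$, while $\pi_\theta$ has expected loss exactly $-c_0\Delta|I|$ in each round. This gives \eqref{eq:final} again. It now has order $T^{1-1/(d+p)}$ if $d+p>2$, and order $\sqrt T\ln T$ if $d+p=2$.

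\emph{The cube.} Let $d$ be an integer and $d+p>2$. Map a sign sequence to $[0,1]^d$ by dealing its entries cyclically to the $d$ coordinates as binary digits, reading $+1$ as $1$ and $-1$ as $0$. This map is $2$-Lipschitz. Composing each $\pi_\theta$ with it therefore gives a class with $\cH(\eps)\lesssim\eps^{-p}$.

Each word $a\in\{\pm1\}^L$ is the address of a box. These boxes tile the cube and have a common inradius $r\ge\lambda^L/4$. Fix the signs of the contexts to be $+1$ at levels $L+1,\dots,L+d$ and $-1$ beyond, so that every policy plays the centre of a box. On the box with address $a$, define
\[
\ell_t(y)=a_L\,Z_t(a_{1:L-1})\cdot\operatorname{dist}(y,\text{boundary of the box}).
\]
This loss is $1$-Lipschitz on the cube.

Keep $I=\{L\}$, identify each played action with its address, and redefine $w_{t,L}=1$. The observation does not involve $Z_t(v)$ unless $v$ has length $L-1$ and is a prefix of a played address. So the bound on $v_s$ in the proof of Lemma~\ref{lem:hybrid} still holds, and with it that lemma, \eqref{eq:off} and \eqref{eq:hit}. In the oblivious environment, the hidden policy has expected loss $-r\gamma_L/3$ per round, and the learner has at least $-r\gamma_L/6$. Hence $\E R_T\ge r\gamma_LT/6\gtrsim T^{1-1/(d+p)}$.
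\end{proof}

\section{Proofs of Section~\ref{sec:convex}}\label{app:convex}

We prove Theorem~\ref{thm:convex}, writing $S=S_T(\Pi)$ and $\dim_\eps=\dim_\eps(\Pi)$. The class is convex and contains the zero policy, so it is closed under multiplication by any $\tau\in(0,1]$. Scaling the labels of a shattered tree then shows that $\dim_{\tau\eps}\ge\dim_\eps$. The constant policies give $\dim_{1/8}\ge1$, and hence $S\ge\sqrt T/8$.

\subsection{The upper bound}

The regret never exceeds $T$, so we may assume $S<T/2$. Let $L\ge1$ be the largest integer with $\eps_LT>S$. Then $\eps_LT\le2S$ and $2^L\le8\sqrt T$.

For $l\le L$ we have $\eps_lT>S$, so the definition of $S$ forces $T\eps_l^{2-d}\dim_{\eps_l}\le S^2$. For $l\ge3$ we have $\dim_{\eps_l}\ge1$, and for $l\le2$ we use $T\le64S^2$. Together these give $\eps_l^{2-d}(1+\dim_{\eps_l})\lesssim S^2/T$ for all $l\le L$.

Apply \eqref{eq:concrete} with $u=1$, with $\cN(\eps_l)\le\eps_l^{-d}$, and with the second choice of $\cE_l$. By monotonicity, $\cE_l\le L\dim_{\eps_l}\ln(1+T2^{Ld})$. So each summand in \eqref{eq:concrete} is $\lesssim(S^2(\ln T)^2/T)^{1/3}$, and
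\[
\Rad\lesssim L^{3/2}S\ln T+S\lesssim S\,(\ln T)^{5/2}.
\]
All constants depend only on $d$.

\subsection{The lower bound}

By monotonicity, restricting the supremum in \eqref{eq:S} to $\eps\le1/64$ loses at most a constant factor. Fix such an $\eps$, and again treat the learner as deterministic.

Take an $\eps$-shattered tree of depth $n=\min\{\dim_\eps,T\}\ge1$, and fix one realizer for each path. Let $\mathcal C=(4\eps\mathbb Z)^d\cap[0,1]^d$, and put
\[
K=|\mathcal C|\ge(4\eps)^{-d}\ge16,\qquad m=\lfloor T/n\rfloor,\qquad\gamma=\min\Big\{\frac12,\sqrt{\frac K{64m}}\Big\}.
\]

\paragraph{The environment.}
The environment draws a hidden index $c^*$ uniformly from $\mathcal C$. It then descends the tree in $n$ blocks of $m$ rounds, and uses zero losses afterwards. In block $i$ it repeatedly shows the context $x$ of the current node. Let $a^+$ and $a^-$ be the two edge labels at that node. Put
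\[
\varphi_c(a)=\beta\Big(\Big\|a-\frac{a^++c}2\Big\|\Big)-\beta\Big(\Big\|a-\frac{a^-+c}2\Big\|\Big),\qquad\beta(r)=\min\{\eps/2,\max\{\eps-r,0\}\}.
\]
For each of the two signs, the centres are at least $2\eps$ apart, so the corresponding bumps are nonzero on disjoint sets. Say that a round \emph{touches} $c$ if $\varphi_c$ is nonzero at one of the two played actions. Each round touches at most four indices.

At the start of the block, draw independent uniform signs $(\xi_c)_{c\in\mathcal C}$. Given these, draw independent signs $Z_{t,c}$ with mean $\gamma\xi_c$. The \emph{record} of the block lists the values $Z_{t,c}$ for which round $t$ touches $c$. Let $b_{t,c}$ be the conditional mean of $\xi_c$ given the record before round $t$. The loss is
\[
\ell_t=-\frac14\sum_{c\in\mathcal C}(Z_{t,c}-\gamma b_{t,c})\,\varphi_c .
\]
Each of the two families of bumps contributes a $\frac12$-Lipschitz function, so $\ell_t$ is $1$-Lipschitz. The record determines the learner's observations in the block, and every coefficient has mean zero given the earlier record. So the learner's expected loss is zero.

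At the end of the block, let $b_c$ be the conditional mean of $\xi_c$ given the full record, and let $n_c$ be the number of rounds that touched $c$. The environment picks a sign $\sigma_i$ and follows the edge labelled $a^{\sigma_i}$. It draws $\sigma_i$ by a maximal coupling of $\xi_{c^*}$ with a fair sign, conditionally on $c^*$ and the record. Given these two,
\begin{equation}\label{eq:coupling}
\sigma_i\text{ is uniform},\qquad\text{and}\qquad\sigma_i\xi_{c^*}\text{ has mean }1-|b_{c^*}| .
\end{equation}
In particular, the sequence of all records and signs is independent of $c^*$.

\paragraph{Most indices stay uncertain.}
A touch that reveals the value $z$ changes the conditional mean $b$ of $\xi_c$ to $(b+\gamma z)/(1+\gamma bz)$. This martingale increment has conditional variance $\gamma^2(1-b^2)^2/(1-\gamma^2b^2)\le\gamma^2$. Hence $\E b_c^2\le\gamma^2\,\E n_c$. Since $\sum_cn_c\le4m$,
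\begin{equation}\label{eq:uncertain}
\frac1K\sum_c\E n_c\le\frac m4,\qquad\frac1K\sum_c\E|b_c|\le\sqrt{\frac{4\gamma^2m}K}\le\frac14 .
\end{equation}

\paragraph{The comparator.}
Let $\pi$ be the realizer of the path $\sigma_{1:n}$. By convexity, $\pi^*=(\pi+c^*)/2$ belongs to $\Pi$. In block $i$ it plays an action $a^*$ within $\eps/2$ of $(a^{\sigma_i}+c^*)/2$. The other centre of $\varphi_{c^*}$ is more than $2\eps$ away from this one, so $\varphi_{c^*}(a^*)=\sigma_i\eps/2$. Let $\Sigma_c=\sum_t(Z_{t,c}-\gamma b_{t,c})$, where the sum runs over the block. The loss of $\pi^*$ in the block is
\[
-\frac\eps8\,\sigma_i\Sigma_{c^*}-\frac14\sum_{c\ne c^*}\Sigma_c\,\varphi_c(a^*).
\]

We first show that the second term has mean zero. Condition on $c^*$ and on everything before the block. Then $a^*$ is a function of $\sigma_i,\dots,\sigma_n$. Given the record, the families $(\xi_c,(Z_{t,c})_t)$ are independent across $c$. By \eqref{eq:coupling}, $\sigma_i$ is therefore uniform given the record and all families with $c\ne c^*$. Each later sign is uniform given everything before its own block. So $a^*$ is independent of $\Sigma_c$ for $c\ne c^*$, and $\Sigma_c$ has mean zero.

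For the first term, condition on $c^*$ and the record. The touched values and the centring terms are then fixed, and they contribute nothing because $\sigma_i$ is uniform. Each of the $m-n_{c^*}$ untouched values $Z_{t,c^*}$ has mean $\gamma\xi_{c^*}$ given $\xi_{c^*}$ and $\sigma_i$. Since the record is independent of $c^*$, \eqref{eq:coupling} and \eqref{eq:uncertain} give
\[
\E[\sigma_i\Sigma_{c^*}]=\frac\gamma K\sum_c\E\big[(m-n_c)(1-|b_c|)\big]\ge\gamma\Big(m-\frac m4-\frac m4\Big)=\frac{\gamma m}2 .
\]

Summing over the blocks and using $nm\ge T/2$, we get $\E R_T\ge\eps\gamma T/32$. If $n=T$, then $m=1$ and $\gamma=1/2$. Otherwise $\gamma\ge\min\{\frac12,\frac18\sqrt{K\dim_\eps/T}\}$. In both cases
\[
\E R_T\gtrsim\eps\,\min\Big\{T,\sqrt{T\eps^{-d}\dim_\eps}\Big\},
\]
with a constant depending only on $d$. Taking the supremum over $\eps$ completes the proof of Theorem~\ref{thm:convex}. \qed

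\end{document}
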